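\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A separation between approximate and exact truthfulness in expectation for combinatorial auctions using value queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note concerns the reduction of Dughmi, Roughgarden, Vondr\'ak and Yan \cite{DRVY11}, which turns an allocation rule that nearly maximizes welfare over its range into a nearly truthful combinatorial auction. We show that the conclusion cannot be strengthened to exact truthfulness. This holds even if the valuations are submodular, the error of the rule is exponentially small, and the new mechanism is designed from scratch with unlimited computation and polynomially many value queries.

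There are $n$ bidders and a set $M$ of $m$ items. Each bidder has a monotone valuation $v_i:2^M\to\RR_+$, with $v_i(\emptyset)=0$, from a publicly known class $\cC$. All our classes contain the zero valuation. A mechanism learns about the reports through \emph{value queries}, which return $v_i(S)$ for a given $i$ and $S$. It outputs disjoint bundles $S_1,\dots,S_n$ and payments. Its \emph{ratio} is the worst-case quotient of the expected welfare $\E[\sum_i v_i(S_i)]$ by the optimal welfare $\OPT$. We use the following two notions from \cite{DRVY11}.

\begin{definition}
An allocation rule is \emph{$(1-\epsilon)$-MIDR} (maximal in distributional range) if its output distributions lie in a fixed set $\mathcal R$ and, on every profile, its expected welfare is at least $1-\epsilon$ times that of every member of $\mathcal R$.
\end{definition}

\begin{definition}
A mechanism is \emph{$(1-\epsilon)$-TIE} (truthful in expectation) if, whatever the others report, a bidder's expected utility from the true report is at least $1-\epsilon$ times his expected utility from any other report. It is \emph{TIE} if this holds with $\epsilon=0$.
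\end{definition}

We call a mechanism \emph{standard} if expected payments and truthful expected utilities are nonnegative, as is assumed in \cite{DV11}. A lower bound on approximate truthfulness needs such a condition, since paying each bidder the reported welfare of the others makes every $(1-\epsilon)$-MIDR rule $(1-\epsilon)$-TIE. For exact truthfulness we need no condition on payments. We call a mechanism \emph{query-bounded} if its allocation rule makes at most $2^n$ value queries in expectation on every profile. Throughout, $m$ is polynomial in $n$, so this includes all mechanisms with polynomially many queries.

Theorem~1.6 of \cite{DRVY11} states that, for every class $\cC$, a $(1-\epsilon)$-MIDR rule yields a $(1-\epsilon')$-TIE mechanism with $\epsilon'=\epsilon\cdot poly(m,n)$, at a loss of $1/poly(m,n)$ in the ratio. Our main result is that $\epsilon'$ cannot be made zero, nor even $\epsilon/40$ for standard mechanisms, without losing almost all of the welfare. Logarithms are to base two.

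\begin{theorem}
\label{thm:main}
There is a constant $\beta>0$ such that the following holds for every sufficiently large power of two $n$ and all rational $0<\alpha\le 1/2$ and $2^{-n}\le\epsilon\le\beta\alpha$. There is a class $\cC$ of monotone submodular valuations on $m=n^{15}$ items such that, for $n$ bidders with valuations in $\cC$:
\begin{itemize}
\item[(a)] A $(1-\epsilon)$-MIDR rule with ratio at least $(1-\frac2n)(64\log n)^{-2\alpha}$ runs in polynomial time using value queries. If $\epsilon\le 1/(2n^2)$, so does a standard $(1-2n^2\epsilon)$-TIE mechanism with the same guarantee.
\item[(b)] Every query-bounded mechanism that is TIE, or standard and $(1-\epsilon/40)$-TIE, has ratio $O(n^{-\beta\alpha/2})$. The implied constant is absolute.
\end{itemize}
\end{theorem}

With $\epsilon=2^{-n}$, two choices of $\alpha$ give the following gaps.
\begin{center}
\renewcommand{\arraystretch}{1.4}
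\begin{tabular}{c|c|c}
$\alpha$ & achievable with incentive error $2^{-m^{\Omega(1)}}$ & limit for query-bounded TIE\\ \hline
$1/2$ & $\Omega(1/\log m)$ & $m^{-\Omega(1)}$\\
$\lceil\log\log m\rceil^{-2}$ & $1-o(1)$ & $m^{-\Omega(1/(\log\log m)^2)}$
\end{tabular}
\end{center}

Without submodularity the gap is as large as it can be, up to a constant factor, since giving all items to a random bidder has ratio $1/n$. We can then also show that the polynomial blow-up of the error in \cite{DRVY11} is necessary for standard mechanisms: a welfare loss of at most $\delta$ forces $\epsilon'=\Omega(\epsilon/\delta)$. Note that a $(1-\epsilon)$-approximation algorithm is $(1-\epsilon)$-MIDR for the range of all distributions.

\begin{theorem}
\label{thm:monotone}
Let $n$ be sufficiently large and $2^{-n}\le\epsilon\le\delta\le1/4$. There are classes $\cC_1$ and $\cC_2$ of monotone valuations on $O(n^3)$ items, each with a deterministic polynomial-time $(1-\epsilon)$-approximation algorithm for $n$ bidders using value queries, such that:
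\begin{itemize}
\item[(a)] For $\cC_1$, the algorithm without payments is $(1-\epsilon)$-TIE. Every query-bounded mechanism that is TIE, or standard and $(1-\epsilon/40)$-TIE, has ratio at most $2/n$.
\item[(b)] For $\cC_2$, every query-bounded standard $(1-\frac{\epsilon}{80\delta})$-TIE mechanism has ratio less than $1-\delta$.
\end{itemize}
\end{theorem}

Our classes are built for these purposes. They limit the general reduction of \cite{DRVY11}, and we make no claim about the matroid rank sums to which it was applied there.

To our knowledge, approximate and exact truthfulness in expectation had not been separated for combinatorial auctions. The closest lower bound is that of Dughmi and Vondr\'ak \cite{DV11}, who prove an $m^{-\Omega(1)}$ bound for the class of all submodular valuations; see \cite{DoV12} for a computational version. Their bound also applies to $(1-\epsilon)$-TIE mechanisms for a small constant $\epsilon$, so it does not distinguish the two notions. Dobzinski \cite{D09} separates an FPTAS from deterministic truthfulness, in a setting that has a randomized truthful $1/2$-approximation. The bounds of \cite{CIL12,GLT19,BHL26} apply to transformations that see an algorithm as a black box. In the other direction, exact incentives can be recovered from an FPTAS for packing problems of polynomial dimension \cite{DR10}, and from approximate incentives in Bayesian settings with polynomially many types \cite{COVZ19}.

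Several of our tools are borrowed. The hiding of a bisection from value queries comes from the symmetry gap technique \cite{MSV08,V09}, and its amplification along a sequence of bisections is the strategy of \cite{DV11}. Dobzinski \cite{D11} obtains hardness by planting a tiny bonus that is hard to find. Our rule optimizes proxy values by linear programming and then realizes them by rounding, in the spirit of \cite{LS05,DFK10}. The lottery that keeps utilities away from zero is taken from \cite{DRVY11}.

The new ingredient is a valuation that rewards concentration on either of two bisections. One of them is visible, while the other is hidden and better by a factor of about $1+\epsilon$. An approximate optimizer uses the visible one. We show that a truthful mechanism cannot use even that one, because it may be the hidden bisection of a bidder who is lying.

\section{A Class of Submodular Valuations}
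\label{sec:class}

In this section we define the class for Theorem~\ref{thm:main}. Let $n=2^\ell$ be large, and put
\[
\theta=\beta\alpha,\qquad \gamma=\epsilon/2,\qquad \tau=m/n^4,\qquad \nu=2^{-4n},\qquad \zeta=2^{-5n}.
\]
The rational constant $\beta\le1/10$ is fixed in Lemma~\ref{lem:submodular}. Note that $2^{-n-1}\le\gamma\le\theta/2$.

\paragraph{A tree of bisections.}
For all $D$ and $r$, Alon, Goldreich, H\aa stad and Peralta \cite{AGHP92} construct, in time polynomial in $D$ and $2^r$, a multiset $X\subseteq\FF_2^D$ of size $2^{2r}$ with $|\E_{x\in X}(-1)^{\langle x,u\rangle}|\le (D-1)/2^r$ for every $u\ne0$. Let $A=\FF_2^{7n}$. We apply the construction with $2^r=n^7$ to the space $A\times A^2\times\dots\times A^\ell$, whose dimension is at most $n^2$. This gives $n^{14}$ vectors $x=(x_1,\dots,x_\ell)$, with $x_r\in A^r$, and bias at most $n^{-5}$. The set of items is $M=X\times\FF_2^\ell$.

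A \emph{node} of depth $j\le\ell$ is a sequence $P=(a_1,\sigma_1,\dots,a_j,\sigma_j)$ with $a_r\in A$ and $\sigma_r\in\FF_2$. We identify it with the set
\[
P=\{(x,y)\in M:\ y_r=\langle x_r,(a_1,\dots,a_r)\rangle+\sigma_r\ \text{ for } r=1,\dots,j\},
\]
which has $m2^{-j}$ items. The nodes form a tree with root $M$ and $2^{O(n\ell)}$ vertices. If $\dep P<\ell$, then for each $a\in A$ the children $P_{a,0}$ and $P_{a,1}$, obtained by appending $(a,0)$ and $(a,1)$, bisect $P$. Let $\chi_a:P\to\{\pm1\}$ equal $1$ on $P_{a,0}$ and $-1$ on $P_{a,1}$.

Write $P\vee Q$ for the lowest common ancestor of $P$ and $Q$, and let
\[
d(Q,P)=\dep P-\dep(P\vee Q).
\]
This is the number of downward steps on the path from $Q$ to $P$. Hence $d(B,P)\le d(B,Q)+d(Q,P)$.

A set $S$ is \emph{$a$-lopsided in $P$} if $t=|S\cap P|$ exceeds $2\tau$ and one of $P_{a,0},P_{a,1}$ contains more than $3t/4$ items of $S$.

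\begin{lemma}
\label{lem:tree}
\begin{itemize}
\item[(a)] For all nodes $P,Q$, we have $|P\cap Q|\le(1+n^{-4})\,2^{-d(Q,P)}|Q|$.
\item[(b)] For each $S$ and $P$, there are at most $4n^4$ values of $a$ such that $S$ is $a$-lopsided in $P$.
\item[(c)] The sequence defining a node can be recovered from its set of items in polynomial time.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is clear if one node is an ancestor of the other. Otherwise let $j\le j'$ be their depths and $b=\dep(P\vee Q)<j$. If the two nodes have the same $a_{b+1}$, they are disjoint. If not, their prefixes $(a_1,\dots,a_r)$ differ for every $b<r\le j$. An item $(x,y)\in P\cap Q$ then satisfies a nontrivial affine equation in each of $x_{b+1},\dots,x_j$. Expanding the indicator of these equations in characters shows that they hold for at most a fraction $2^{b-j}+n^{-5}\le(1+n^{-4})2^{b-j}$ of $X$. Given $x$, the first $j'$ coordinates of $y$ are determined. Finally, $m2^{b-j-j'}=2^{-d(Q,P)}|Q|$.

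(b) Every element of $X$ occurs equally often in $P$, and for $a\ne a'$ the product $\chi_a\chi_{a'}$ is a nontrivial character of $x$. Hence $|\langle\chi_a,\chi_{a'}\rangle|\le mn^{-5}$ in $\RR^P$. Suppose that $S$ is lopsided for $r\ge1$ values of $a$. For each of them $|\langle\mathbf 1_{S\cap P},\chi_a\rangle|>t/2$. Adding these $\chi_a$ with suitable signs and applying Cauchy--Schwarz gives $(rt/2)^2\le tm(r+r^2n^{-5})$. Since $t>2m/n^4$, we get $r/(2n^4)\le1+r/n^5$, and so $r\le4n^4$.

(c) The size of the node gives its depth $j$. For $r\le j$, the coordinate $y_r$ is an affine function of $x_r$ on the node. This function is unique, since no nonzero linear form is constant on $X$, and Gaussian elimination finds it.
\end{proof}

\paragraph{The valuations.}
Fix a nondecreasing, twice continuously differentiable function $\omega$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and is a polynomial with rational coefficients in between. Given a node $P$ of depth less than $\ell$ and a set $S$, put
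\[
t=|S\cap P|,\qquad c(t)=\omega\Big(\frac{t}{4\tau}\Big),\qquad b_a=\omega\Big(\frac{\big||S\cap P_{a,0}|-|S\cap P_{a,1}|\big|}{t}\Big),
\]
with $b_a=0$ if $t=0$. Then $c(t)b_a=0$ unless $S$ is $a$-lopsided in $P$. Also $b_a=1$ if $S\cap P$ is a nonempty subset of $P_{a,0}$ or of $P_{a,1}$.

\begin{definition}
The class $\cC$ consists of the following functions, for all rational $\lambda\ge0$, nodes $P$ of depth less than $\ell$, and $a,a'\in A$:
\begin{align*}
v^\lambda_{P,a}(S)&=\lambda t^\alpha\big(1+\theta c(t)b_a\big)+\lambda\zeta|S\cap P_{a,0}|,\\
v^\lambda_{P,a,a'}(S)&=\lambda t^\alpha\big(1+\theta c(t)(b_a+b_{a'}-b_ab_{a'})+\gamma c(t)b_{a'}\big)+\lambda\zeta|S\cap P_{a,0}|.
\end{align*}
In both cases we call $(\lambda,P,a)$ the \emph{visible part} of the valuation.
\end{definition}

A single item has value $\lambda(1+\zeta)$ in $P_{a,0}$, value $\lambda$ in $P_{a,1}$, and value $0$ elsewhere. By Lemma~\ref{lem:tree}(c), the visible part can therefore be read off from $m$ value queries. For the zero valuation we fix $P$ and $a$ arbitrarily.

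\begin{lemma}
\label{lem:submodular}
If $\beta$ is a sufficiently small absolute constant, every function in $\cC$ is monotone and submodular.
\end{lemma}

\begin{proof}
We may take $\lambda=1$ and ignore the additive last term. Extend the formulas to $s\in[0,1]^P$ by putting $t=\sum_j s_j$ and $b_a=\omega(|\langle\chi_a,s\rangle|/t)$. Call a function of $s\ne0$ \emph{tame} if its partial derivatives of order $r$ are $O(t^{-r})$ for $r=0,1,2$, with absolute constants.

The quotient $\langle\chi_a,s\rangle/t$ is tame because $|\langle\chi_a,s\rangle|\le t$. So is $b_a$, because $\omega(|\cdot|)$ is twice continuously differentiable with bounded derivatives. The function $c(t)$ is tame because its derivative of order $r\in\{1,2\}$ is $O(\tau^{-r})$ and vanishes for $t>4\tau$. Sums and products of tame functions are tame, and $\gamma\le\theta$. Hence the extension has the form $F=t^\alpha+\theta t^\alpha\varphi$ with $\varphi$ tame. For an absolute constant $C$ and all items $j,j'\in P$,
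\[
\frac{\partial F}{\partial s_j}\ge(\alpha-C\theta)t^{\alpha-1},\qquad
\frac{\partial^2F}{\partial s_j\partial s_{j'}}\le\big(-\alpha(1-\alpha)+C\theta\big)t^{\alpha-2}.
\]
If $\beta\le1/(2C)$, the first bound is nonnegative and the second is nonpositive. Integrating gives monotonicity and submodularity. The inequalities that involve $s=0$ follow by continuity.
\end{proof}

\section{An Approximately MIDR Rule for the Class}

In this section we prove Theorem~\ref{thm:main}(a). The aim is a range in which the visible bisection can always replace the hidden one. We describe bundles by tickets, which limit their intersections with all nodes at once. Put
\[
\eta=\frac1\ell,\qquad \kappa=\frac2{1+\eta},\qquad K=1000\ell^2,\qquad \capa(B)=\frac mK\,\kappa^{-\dep B}.
\]
For $0\le j\le\ell$ we have $2^{-j}\le\kappa^{-j}\le e2^{-j}$. In particular $|B|/K\le\capa(B)\le e|B|/K$.

\begin{definition}
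A \emph{ticket} is a pair $(B,z)$, where $B$ is a node and $z$ is an integer in $[0,\capa(B)]$. Its \emph{allowance} at a node $P$ is
\[
T(B,z;P)=\max\{\tau,\lfloor z\kappa^{-d(B,P)}\rfloor\}.
\]
A set $S$ \emph{conforms} to the ticket if $|S\cap P|\le T(B,z;P)$ for every node $P$. For $v\in\cC$ with visible part $(\lambda,P,a)$, and $T=T(B,z;P)$, the \emph{proxy value} of the ticket is
\[
w_v(B,z)=\begin{cases}\lambda T^\alpha(1+\theta c(T))&\text{if $B$ is a proper descendant of $P$,}\\ \lambda T^\alpha&\text{otherwise.}\end{cases}
\]
The ticket is \emph{usable} for $v$ if $B$ is $P_{a,0}$, $P_{a,1}$, $P$, or an ancestor of $P$.
\end{definition}

We always have $w_v(B,z)\le v(M)$. Indeed, $T\le\max\{\tau,\capa(P)\}\le|P|/2$, and any $T$ items of $P_{a,0}$ have value at least $w_v(B,z)$.

\begin{definition}
A \emph{plan} $\pi=(\pi_1,\dots,\pi_n)$ gives each bidder a distribution over tickets. The \emph{load} of a node $Z$ is the expected sum of the numbers $z_i$ over those bidders whose ticket $(B_i,z_i)$ has $B_i$ in the subtree rooted at $Z$. The plan is \emph{feasible} if every node $Z$ has load at most $\capa(Z)$. We write $w_v(\pi_i)$ for the expected proxy value, and $\Phi(v_1,\dots,v_n)$ for the maximum of $\sum_iw_{v_i}(\pi_i)$ over feasible plans.
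\end{definition}

\paragraph{Ticket Allocation Rule.}
\begin{enumerate}
\item Read the visible part $(\lambda_i,P_i,a_i)$ of each report. Find a feasible plan $\pi$ that attains $\Phi$ and gives each bidder only usable tickets.
\item Draw tickets $(B_i,z_i)$ with marginal distributions $\pi_i$, in such a way that for every node $Z$ we always have
\begin{equation}
\label{eq:load}
\sum_{i:\ B_i\text{ in the subtree of }Z}z_i\le6\capa(Z).
\end{equation}
\item Let $Q_i=B_i$ if $B_i$ is a child of $P_i$, and $Q_i=P_i$ otherwise. Let $T_i=T(B_i,z_i;P_i)$, which also equals $T(B_i,z_i;Q_i)$. Bidder $i$ places a claim of $q_i=(1+\eta/2)T_i/|Q_i|$ on each item of $Q_i$.
\item Discard every item whose claims add up to more than $1$. Allocate each remaining item independently, giving it to claimant $i$ with probability $q_i$. If bidder $i$ receives more than $T_i$ items, keep only $T_i$ of them. Call the resulting bundle $S_i$.
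\end{enumerate}

\subsection{The analysis}

The first lemma says that proxy values nearly bound true values, whatever the hidden bisection is.

\begin{lemma}
\label{lem:proxy}
If $S$ conforms to $(B,z)$, then $v(S)\le(1+\gamma)w_v(B,z)+\nu v(M)$ for every $v\in\cC$.
\end{lemma}

\begin{proof}
Let $(\lambda,P,a)$ be the visible part of $v$, let $T=T(B,z;P)$, and let $t=|S\cap P|\le T$. The additive last term of $v$ is at most $\lambda\zeta m\le\nu v(M)$, so we consider only the main term. It is at most $\lambda T^\alpha(1+(\theta+\gamma)c(T))$, which suffices if $B$ is a proper descendant of $P$.

Otherwise $d(B,W)=d(B,P)+1$ for every child $W$ of $P$. If $S$ is not lopsided in $P$ for any bisection, the main term is $\lambda t^\alpha\le\lambda T^\alpha$. If it is, then some child $W$ has $|S\cap W|>3t/4>\tau$. Conformity at $W$ gives $3t/4<(T+1)/\kappa$, and so $t\le3T/4$ for large $n$. The main term is then at most $\lambda T^\alpha(3/4)^\alpha e^{2\beta\alpha}\le\lambda T^\alpha$, since $\beta\le1/10$.
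\end{proof}

\begin{lemma}
\label{lem:steps}
Steps 1 and 2 can be carried out in polynomial time.
\end{lemma}

\begin{proof}
Take a feasible plan and a bidder with visible part $(\lambda,P,a)$. We make his tickets usable without changing their proxy values or the other bidders' tickets.

If $B$ is not a proper descendant of $P$, replace $(B,z)$ by $(B\vee P,z)$. This is a usable ticket with the same allowance at $P$, and no load increases. Next, remove his tickets at proper descendants of $P$. Let $L$ be their contribution to the load of $P$, and let $L_0,L_1$ be the remaining loads of $P_{a,0},P_{a,1}$. Then
\[
L+L_0+L_1\le\capa(P)\le\capa(P_{a,0})+\capa(P_{a,1}).
\]
So there is $f\in[0,1]$ with $L_0+fL\le\capa(P_{a,0})$ and $L_1+(1-f)L\le\capa(P_{a,1})$. Reissue each removed ticket $(B,z)$ as $(P_{a,0},z)$ with probability $f$ and as $(P_{a,1},z)$ otherwise. The allowance at $P$ is still $\max\{\tau,z\}$, and the plan is feasible.

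Doing this for every bidder shows that $\Phi$ is attained with usable tickets. There are polynomially many of these, and only the at most $n(\ell+2)$ nodes that occur in them can have positive load. Thus Step~1 is a linear program of polynomial size.\footnote{Running times include the encoding lengths of $\alpha$, $\epsilon$ and the $\lambda_i$. To make the program rational, round $T^\alpha$ down to a multiple of $2^{-n^2}$ in the definition of $w_v$. The exchange argument is unaffected. Proxy values change by a relative amount of at most $2^{-n^2}$, which is far below the slack in our estimates.}

For Step 2, group the tickets with $z\ge1$ by $r=\lceil\log z\rceil$, and build a network in which each bidder supplies one unit of flow. A ticket $(B,z)$ in the support of $\pi_i$ is an arc from $i$ to a vertex $(B,r)$, or to the sink if $z=0$. Each vertex $(B,r)$ has one outgoing arc, to $(B',r)$ where $B'$ is the parent of $B$, or to the sink if $B=M$. The plan defines a flow. Let $f_{Z,r}$ be the amount leaving $(Z,r)$.

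By the integrality of flow polytopes, we can write this flow in polynomial time as a convex combination of integral flows that round the amount on each arc up or down. Drawing one of them gives tickets with the right marginals. A ticket in the subtree of $Z$ has $z\le2^r<2z\le2\capa(Z)$. So the left side of \eqref{eq:load} is at most
\[
\sum_{r\ge0:\ 2^r<2\capa(Z)}2^r(f_{Z,r}+1)\le2\capa(Z)+4\capa(Z).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:round}
For any tickets drawn in Step 2, with probability at least $1-\nu$ every bundle $S_i$ has exactly $T_i$ items and conforms to $(B_i,z_i)$.
\end{lemma}

\begin{proof}
We first bound the number of discarded items. We have $T_j\le\tau+ez_j2^{-d(B_j,Q_j)}$. By Lemma~\ref{lem:tree}(a) and the triangle inequality for $d$, the average total claim on an item of $Q_i$ is
\[
\sum_j\frac{q_j|Q_i\cap Q_j|}{|Q_i|}
\le2\sum_j\frac{T_j2^{-d(Q_j,Q_i)}}{|Q_i|}
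\le\frac{2n\tau}{|Q_i|}+2e\sum_j\frac{z_j2^{-d(B_j,Q_i)}}{|Q_i|}
=\frac{2n\tau}{|Q_i|}+2e\sum_j\frac{z_j}{|B_j\vee Q_i|}.
\]
Group the last sum by $Z=B_j\vee Q_i$. There are at most $\ell+1$ groups, and by \eqref{eq:load} each contributes at most $6\capa(Z)/|Z|\le6e/K$. The average is therefore at most $2/n^2+12e^2(\ell+1)/K\le\eta/10$. By Markov's inequality, at most a fraction $\eta/10$ of $Q_i$ is discarded.

Let $S_i'$ be the bundle before trimming. Then $\E|S_i'|\ge(1+\eta/2)(1-\eta/10)T_i\ge T_i+\eta\tau/4$. For a node $P$ with $d=d(Q_i,P)\ge1$, Lemma~\ref{lem:tree}(a) gives
\[
\E|S_i'\cap P|\le(1+\eta/2)(1+n^{-4})2^{-d}T_i\le(1-\eta/4)\kappa^{-d}T_i.
\]
By Hoeffding's inequality, each of these counts deviates from its mean by more than $\eta\tau/4$ with probability at most $2\exp(-\eta^2\tau^2/8m)=2\exp(-\eta^2n^7/8)$. There are $2^{O(n\ell)}$ counts, so with probability at least $1-\nu$ none does. In that event $|S_i|=T_i$ and
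\[
|S_i\cap P|\le\max\{\tau,\kappa^{-d(Q_i,P)}T_i\}\quad\text{for every node }P,
\]
the case $d(Q_i,P)=0$ being trivial. If $T_i=\tau$, this implies conformity. Otherwise $T_i\le z_i\kappa^{-d(B_i,Q_i)}$, and conformity follows from the triangle inequality and the integrality of $|S_i\cap P|$.
\end{proof}

Any $T_i$ items of $Q_i$ have value at least $w_{v_i}(B_i,z_i)$ under the reported valuation $v_i$. So Lemmas~\ref{lem:proxy} and~\ref{lem:round} give
\begin{align}
\E[v_i(S_i)]&\ge w_{v_i}(\pi_i)-\nu v_i(M),\label{eq:own}\\
\E[v(S_i)]&\le(1+\gamma)w_v(\pi_i)+2\nu v(M)\qquad\text{for every }v\in\cC.\label{eq:other}
\end{align}

\begin{lemma}
\label{lem:ratio}
On every profile, $\Phi\ge(64\ell)^{-2\alpha}\OPT$.
\end{lemma}

\begin{proof}
Take an optimal allocation with bundles $O_i\subseteq P_i$, and give bidder $i$ the ticket $(P_i,\lfloor|O_i|/K\rfloor)$. The bundles with $P_i$ in the subtree of $Z$ are disjoint subsets of $Z$, so this plan is feasible. The allowance of bidder $i$ at $P_i$ is at least $|O_i|/(2K)$. On the other hand,
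\[
v_i(O_i)\le\lambda_i|O_i|^\alpha(1+2\theta+\zeta m)\le\lambda_i|O_i|^\alpha e^{3\theta}\le\lambda_i(2|O_i|)^\alpha.
\]
Hence $\Phi\ge(4K)^{-\alpha}\OPT$, and $4K<(64\ell)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let the range be the set of all output distributions of the rule, and fix a profile. By Lemma~\ref{lem:ratio}, $\sum_iv_i(M)\le n\OPT\le64\ell n\Phi$. By \eqref{eq:own}, the rule has welfare at least $(1-2^{-3n})\Phi$. Every distribution in the range comes from a feasible plan, so by \eqref{eq:other} its welfare on this profile is at most $(1+\gamma+2^{-3n})\Phi$. Thus the rule is $(1-\epsilon)$-MIDR, and its ratio is at least $(1-2^{-3n})(64\ell)^{-2\alpha}$.

The mechanism is as follows. With probability $1/n$, give $M$ to a uniformly random bidder for free. Otherwise run the rule and charge bidder $i$
\[
\Phi(0,v_{-i})-\sum_{j\ne i}w_{v_j}(\pi_j)\ \ge\ 0.
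\]
The ratio is at least $(1-2/n)(64\ell)^{-2\alpha}$. Let $v_i$ be the true valuation of bidder $i$, let $V=v_i(M)$, and let $\Delta=\Phi(v_i,v_{-i})-\Phi(0,v_{-i})\ge0$. When the rule is run, the true report gives utility at least $\Delta-\nu V$, by \eqref{eq:own}. Any report gives utility at most $\Delta+(\gamma+2\nu)V$, by \eqref{eq:other}, the bound $w_{v_i}\le V$, and the definition of $\Phi$. So lying gains at most $\epsilon V$. Including the lottery, the truthful utility is at least $V/(2n^2)$. The mechanism is therefore standard and $(1-2n^2\epsilon)$-TIE.
\end{proof}

\section{Hardness of Exact Truthfulness}
\label{sec:hard}

In this section we prove Theorem~\ref{thm:main}(b). A TIE mechanism becomes standard if we subtract from each bidder's payment his expected payment for reporting zero. This leaves the allocation rule unchanged. It therefore suffices to treat query-bounded standard $(1-\epsilon')$-TIE mechanisms, and we fix one with $\epsilon'\le1/10$.

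Fix also a bidder $i$ and a distribution of the other bidders' reports. For a report $v$ of bidder $i$, let $S(v)$ be his random bundle, and let $U(v)$ be his expected utility when $v$ is his true valuation. For all $v,v'$ in the class,
\begin{equation}
\label{eq:ic}
0\le U(v)\le\E[v(S(v))],\qquad U(v)\ge(1-\epsilon')\big(U(v')+\E[(v-v')(S(v'))]\big).
\end{equation}

The next lemma holds for any class of valuations. In our applications $g_a$ measures the use of a visible structure $a$. The lemma says that the mechanism makes little use of it when $\epsilon'$ is small compared with $\gamma$.

\begin{lemma}
\label{lem:swap}
Let $A$ be a finite set and $\gamma>0$. For $a,a'\in A$, let $v_a$ and $v_{a,a'}$ be valuations in the class with values at most $2^{n-1}$, and let $g_a$ be a set function. Suppose that
\begin{itemize}
\item[(i)] for all $a$ and $S$, a uniformly random $a'$ has $v_{a,a'}(S)\ne v_a(S)$ with probability at most $2^{-6n}$;
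\item[(ii)] $v_{a,a'}\ge v_{a'}+\gamma g_{a'}-\nu$ for all $a,a'$, where $\nu=2^{-4n}$.
\end{itemize}
For independent uniform $a,a'$, let $u=\E[U(v_a)]$, $u'=\E[U(v_{a,a'})]$ and $\bar g=\E[g_a(S(v_a))]$. Then
\[
u\ge(1-\epsilon')(u'-\nu)\qquad\text{and}\qquad\gamma\bar g\le3\epsilon'u+3\nu.
\]
\end{lemma}

\begin{proof}
Run the allocation rule with the report $v_a$. List the sets on which bidder $i$ is queried, followed by his bundle. The list is independent of $a'$ and has expected length at most $2^n+1$. If $v_a$ and $v_{a,a'}$ agree on it, then the run with report $v_{a,a'}$, using the same coins and the same other reports, is identical. It then ends in a bundle on which the two valuations agree. By (i),
\[
\E\big[(v_{a,a'}-v_a)(S(v_{a,a'}))\big]\le(2^n+1)\,2^{-6n}\,2^{n-1}\le\nu.
\]
Applying \eqref{eq:ic} to a bidder with valuation $v_a$ who reports $v_{a,a'}$ gives the first inequality.

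Now apply \eqref{eq:ic} to a bidder with valuation $v_{a,a'}$ who reports $v_{a'}$. Since $a'$ is distributed like $a$, condition (ii) gives $u'\ge(1-\epsilon')(u+\gamma\bar g-\nu)$. Combining the two inequalities,
\[
\gamma\bar g\le\big((1-\epsilon')^{-2}-1\big)u+\frac{\nu}{1-\epsilon'}+\nu\le3\epsilon'u+3\nu.\qedhere
\]
\end{proof}

We return to the class $\cC$ of Section~\ref{sec:class}, with $\epsilon'=\epsilon/40=\gamma/20$. Put $k=\ell-1$ and $\lambda_j=2(1+\theta)^{j-k}$ for $0\le j\le k$. Let $u_j=\E[U(v^{\lambda_j}_{P,a})]$, where $P$ is a uniformly random node of depth $j$ and $a$ is uniform in $A$. Moving up one level divides the scale of the valuation by $1+\theta$. We show that the utility falls by much less.

\begin{lemma}
\label{lem:level}
For $0\le j<k$, we have $u_j\ge(1-\theta/4)u_{j+1}-\theta\lambda_j(4\tau)^\alpha-2^{-2n}$.
\end{lemma}

\begin{proof}
For a node $P$ of depth $j\le k$, apply Lemma~\ref{lem:swap} to $v^{\lambda_j}_{P,a}$ and $v^{\lambda_j}_{P,a,a'}$, with the functions $g_{P,a}(S)=\lambda_jt^\alpha c(t)b_a$. All values are polynomial in $n$. The two valuations differ only on sets that are $a'$-lopsided in $P$, so (i) follows from Lemma~\ref{lem:tree}(b) and $|A|=2^{7n}$. Condition (ii) holds because $b_a+b_{a'}-b_ab_{a'}\ge b_{a'}$ and $\lambda_j\zeta m\le\nu$. Let $u_j'$ and $\bar g_j$ be the averages of $u'$ and $\bar g$ over $P$. Then
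\begin{equation}
\label{eq:swap}
u_j\ge(1-\epsilon')(u_j'-\nu),\qquad\bar g_j\le\tfrac3{20}u_j+3\nu/\gamma.
\end{equation}

Now let $j<k$, let $P'=P_{a',\sigma}$ be a half of the hidden bisection, and let $a''\in A$. For any set $S$, with $t'=|S\cap P'|$, monotonicity gives
\begin{align*}
v^{\lambda_j}_{P,a,a'}(S)&\ge v^{\lambda_j}_{P,a,a'}(S\cap P')\ge\lambda_j(t')^\alpha(1+\theta c(t'))\\
&\ge\lambda_{j+1}(t')^\alpha-\theta\lambda_j(4\tau)^\alpha\\
&\ge v^{\lambda_{j+1}}_{P',a''}(S)-\theta g_{P',a''}(S)-\nu-\theta\lambda_j(4\tau)^\alpha.
\end{align*}
The second line uses that $c(t')=1$ for $t'\ge4\tau$. If $P$, $a'$ and $\sigma$ are uniform, then $P'$ is a uniform node of depth $j+1$. Applying \eqref{eq:ic} to the report $v^{\lambda_{j+1}}_{P',a''}$ and averaging, we obtain
\[
u_j'\ge(1-\epsilon')\big(u_{j+1}-\theta\bar g_{j+1}-\nu-\theta\lambda_j(4\tau)^\alpha\big).
\]
Together with \eqref{eq:swap}, this gives
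\[
u_j\ge(1-\epsilon')^2\big(1-\tfrac3{20}\theta\big)u_{j+1}-\theta\lambda_j(4\tau)^\alpha-5\nu/\gamma.
\]
The lemma follows from $\epsilon'\le\theta/40$ and $5\nu/\gamma\le2^{-2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Draw the valuations independently as follows. With probability $1/2$ a bidder is \emph{narrow} and has valuation $v^1_{P,a}$, where $P$ is a uniform node of depth $k$. Otherwise he is \emph{broad} and has valuation $v^{\lambda_0}_{M,a}$. In both cases $a$ is uniform. Put $N=(m/n)^\alpha$.

We first bound the optimum. Give each narrow bidder the items of his node that lie in no other narrow bidder's node. A given other bidder is narrow and covers a given item with probability $\frac12\cdot2^{-k}=1/n$. So a narrow bidder keeps an expected fraction $(1-1/n)^{n-1}\ge1/e$ of his $2m/n$ items. A fraction $f$ of them has value at least $f^\alpha N\ge fN$. Hence $\E[\OPT]\ge nN/(2e)$.

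Let $D_i$ and $R_i$ be the expected values that the mechanism gives to bidder $i$, conditioned on his being narrow and broad respectively. The expected welfare is $\frac12\sum_i(D_i+R_i)$. A broad bidder values $t$ items at no more than $2\lambda_0t^\alpha$. By concavity the broad bidders together get at most $2\lambda_0nN$, and so
\[
\sum_iR_i\le4\lambda_0nN.
\]

Apply the preceding lemmas to bidder $i$, with the other reports drawn as above. By \eqref{eq:ic}, $u_0\le R_i$. Since $\lambda_k=2$ and a bidder with valuation $v^2_{P,a}$ may report $v^1_{P,a}$, \eqref{eq:ic} also gives $u_k\ge(1-\epsilon')D_i\ge D_i/2$. Iterating Lemma~\ref{lem:level}, and using $\sum_{j<k}\theta\lambda_j=\lambda_k-\lambda_0\le2$, we get
\[
R_i\ge\tfrac12(1-\theta/4)^kD_i-3(4\tau)^\alpha.
\]
Moreover $(4\tau)^\alpha\le2n^{-3\alpha}N\le\lambda_0N$. Therefore $\sum_iD_i\le14(1-\theta/4)^{-k}\lambda_0nN$, and the expected welfare is at most
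\[
9(1-\theta/4)^{-k}\lambda_0nN=18\big((1+\theta)(1-\theta/4)\big)^{-k}nN\le18\,(n/2)^{-\theta/2}\,nN.
\]
Here we used $(1+\theta)(1-\theta/4)\ge1+\theta/2\ge2^{\theta/2}$. Comparing with $\E[\OPT]$, the ratio is $O(n^{-\theta/2})$.
\end{proof}

\section{Hardness for Monotone Valuations}

Here we prove Theorem~\ref{thm:monotone}. Without submodularity no amplification is needed, and one application of Lemma~\ref{lem:swap} for each bidder suffices.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $k=7n$, let $\nu$ and $\zeta$ be as before, and let $\gamma\in[2^{-n-1},1/4]$ be chosen below. The items form two groups: $M_1$ has $nk^2$ items, and $M_2$ is empty in part (a) and has $n$ items in part (b). A set is \emph{large} if it meets $M_2$ or contains more than half of $M_1$.

Let $A$ be the set of maps $a:M_1\to\{1,\dots,nk\}$ whose fibers all have size $k$. We call the fibers \emph{blocks}. Let $g_a(S)=1$ if $S$ contains a block of $a$ and is not large, and $g_a(S)=0$ otherwise. With $h_a(S)=\zeta\sum_{j\in S\cap M_1}a(j)\le\nu$, define the \emph{ordinary} valuations
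\begin{align*}
v_a(S)&=\mathbf 1[S\text{ is large}]+(1-\gamma)g_a(S)+h_a(S),\\
v_{a,a'}(S)&=\mathbf 1[S\text{ is large}]+\max\{(1-\gamma)g_a(S),\,g_{a'}(S)\}+h_a(S).
\end{align*}
They are monotone and at most $1+\nu$, and the values of single items reveal $a$. Up to $n$ ordinary bidders can be given disjoint blocks of their visible maps greedily, since the earlier bidders hold fewer than $nk$ items. Each of them then has value at least $1-\gamma$.

A set that is not large contains a block of a uniform $a'$ with probability at most $nk2^{-k}\le2^{-6n}$. So condition (i) of Lemma~\ref{lem:swap} holds, and (ii) is immediate. Consider a query-bounded standard $(1-\gamma/20)$-TIE mechanism, and a bidder $i$ with valuation $v_a$, where $a$ is uniform and independent of the other reports. Let $y_i$ be the probability that his bundle is large. His expected value and his expected utility are at most $s=\bar g+y_i+\nu$. The lemma gives $\bar g\le\frac3{20}s+3\nu/\gamma$. Solving for $s$, we find that
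\begin{equation}
\label{eq:large}
\text{the expected value of bidder $i$ is at most }1.2\,y_i+2^{-2n}.
\end{equation}

(a) Let $\gamma=\epsilon/2$, and let $\cC_1$ consist of the ordinary valuations and zero. The greedy algorithm gives each bidder at least a fraction $(1-\gamma)/(1+\nu)\ge1-\epsilon$ of his value for all items. It is therefore a $(1-\epsilon)$-approximation, and it is $(1-\epsilon)$-TIE without payments.

For the lower bound, give all bidders independent valuations $v_a$. At most one bundle is large, so by \eqref{eq:large} the expected welfare is at most $1.2+n2^{-2n}$. Since $\OPT\ge3n/4$, the ratio is at most $2/n$. Exactly TIE mechanisms are covered by the normalization at the start of Section~\ref{sec:hard}.

(b) Let $\gamma=\epsilon/(4\delta)$ and $L=n/(2\delta)\ge2n$. Let $\cC_2$ consist of the ordinary valuations, zero, and $v^*(S)=L\cdot\mathbf 1[M_2\subseteq S]$. The values of $M_1$ and $M_2$ tell the three kinds apart. If nobody reports $v^*$, the algorithm gives each bidder one item of $M_2$, which is optimal up to a factor $1+\nu$. Otherwise it gives $M_2$ to one bidder who reports $v^*$ and serves the ordinary bidders greedily. It then loses at most $n(\gamma+\nu)\le2\gamma n=\epsilon L\le\epsilon\OPT$.

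For the lower bound, give one bidder $v^*$ and the others independent valuations $v_a$. Let $z$ be the probability that the first bidder does not receive all of $M_2$. For the ordinary bidders we have $\sum_iy_i\le1+nz$. By \eqref{eq:large}, the expected welfare is at most
\[
L(1-z)+1.2(1+nz)+n2^{-2n}\le L+2.
\]
On the other hand, $\OPT\ge L+\frac34(n-1)$ on every such profile. Hence $(1-\delta)\OPT\ge L-\frac n2+\frac9{16}(n-1)>L+2$ for large $n$. As $\gamma/20=\epsilon/(80\delta)$, this proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHP92}
N.~Alon, O.~Goldreich, J.~H\aa stad and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures and Algorithms} 3(3):289--304, 1992.

\bibitem{BHL26}
K.~Banihashem, M.~T. Hajiaghayi and B.~Lucier.
Query lower bounds for black-box dominant-strategy truthful reductions.
arXiv:2612.35189, 2026.

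\bibitem{COVZ19}
Y.~Cai, A.~Oikonomou, G.~Velegkas and M.~Zhao.
An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization.
arXiv:1911.10172, 2019.

\bibitem{CIL12}
S.~Chawla, N.~Immorlica and B.~Lucier.
On the impossibility of black-box transformations in mechanism design.
arXiv:1109.2067, 2011.

\bibitem{D09}
S.~Dobzinski.
A note on the power of truthful approximation mechanisms.
arXiv:0907.5219, 2009.

\bibitem{D11}
S.~Dobzinski.
An impossibility result for truthful combinatorial auctions with submodular valuations.
STOC 2011. arXiv:1011.1830.

\bibitem{DFK10}
S.~Dobzinski, H.~Fu and R.~Kleinberg.
Truthfulness via proxies.
arXiv:1011.3232, 2010.

\bibitem{DoV12}
S.~Dobzinski and J.~Vondr\'ak.
The computational complexity of truthfulness in combinatorial auctions.
EC 2012. arXiv:1202.2789.

\bibitem{DR10}
S.~Dughmi and T.~Roughgarden.
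Black-box randomized reductions in algorithmic mechanism design.
FOCS 2010.

\bibitem{DRVY11}
S.~Dughmi, T.~Roughgarden, J.~Vondr\'ak and Q.~Yan.
An approximately truthful-in-expectation mechanism for combinatorial auctions using value queries.
arXiv:1109.1053, 2011.

\bibitem{DV11}
S.~Dughmi and J.~Vondr\'ak.
Limitations of randomized mechanisms for combinatorial auctions.
FOCS 2011. arXiv:1109.1055.

\bibitem{GLT19}
E.~Gergatsouli, B.~Lucier and C.~Tzamos.
The complexity of black-box mechanism design with priors.
EC 2019. arXiv:1906.10794.

\bibitem{LS05}
R.~Lavi and C.~Swamy.
Truthful and near-optimal mechanism design via linear programming.
FOCS 2005.

\bibitem{MSV08}
V.~Mirrokni, M.~Schapira and J.~Vondr\'ak.
Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions.
EC 2008.

\bibitem{V09}
J.~Vondr\'ak.
Symmetry and approximability of submodular maximization problems.
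FOCS 2009.

\end{thebibliography}

\end{document}
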